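# Where Should the Training Nodes Go? A Spectral Threshold for Transductive GNNs on Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The InterpGNN paper ties the test performance of transductive GNNs to the interplay between training and test nodes, and recommends spreading the training nodes evenly. We study how much any choice of training nodes can achieve. Our model has $K$ classes with edge correlation $\lambda\in(0,1)$ and no informative features. It is built over a $d$-regular template graph of girth above $2L+1$. The network has $L$ layers and sees a fraction $p$ of the labels, at positions chosen from the template alone.

Suppose the nontrivial eigenvalues of the template are bounded by $\rho+(d-1)/\rho$, where $\sqrt{d-1}\le\rho\le d-1$. If $\lambda\rho<1$, then for each $K$, every training set leaves the accuracy within $O(\sqrt p)$ of chance. If $\lambda\rho>1$, $\rho>\sqrt{d-1}$ and $K$ exceeds a constant, there are templates on which $p\le e^{-cL}$ gives a constant advantage over chance. When $(d-1)\lambda^2<1$, widely separated training sets fail on every template, although they nearly maximize the interplay.

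## 1 INTRODUCTION

In transductive node classification, a GNN sees the whole graph and the labels of a few nodes. The InterpGNN paper (Sun et al., 2024) asks how the position of those nodes affects generalization. Its PAC-Bayes bound depends on the $L$-hop interplay

$$\mathcal I_L=\frac1{|S||U|}\sum_{j=1}^L(L-j+1)P_j,$$

where $P_j$ counts the pairs at distance $j$ between the training set $S$ and the test set $U$. That paper recommends raising the interplay and choosing training nodes evenly across the graph.

How far can test accuracy be improved in this way? An upper bound on the generalization gap cannot tell us. We therefore study the best accuracy that any $L$-layer network can reach when the labels follow a broadcast process on tree-like neighborhoods. For a vanishing fraction of randomly placed labels, the limit is known to be the Kesten–Stigum threshold $(d-1)\lambda^2=1$. We treat arbitrary placements. In the model of Section 2.1, the contributions are as follows.

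- **A lower bound on the error of every training set.** If $\lambda\rho<1$, no set of vanishing rate beats chance (Theorem 1). On Ramanujan templates above the Kesten–Stigum threshold, all placements need the same number of labels up to a factor $e^{o(L)}$ (Corollary 1).
- **A construction that matches the threshold.** For every $d\ge3$, every $\rho>\sqrt{d-1}$ and every $\lambda>1/\rho$, exponentially few labels suffice on suitable expanders, provided $K$ is a large enough constant (Theorem 2).
- **A limit on interplay.** Below the Kesten–Stigum threshold, widely separated sets have nearly maximal interplay and nearly chance accuracy (Theorem 3). For large $K$, two splits with almost identical counts $P_j$ can have very different accuracies (Corollary 2).

For example, take $d=101$ and $\lambda=0.095$. If the nontrivial eigenvalues are at most $20$ in absolute value, every training set of vanishing rate gives chance accuracy. If they may reach $20.1$, then for large $K$ a training set of rate $e^{-cL}$ can give accuracy $99.9\%$.

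## 2 A SPECTRAL THRESHOLD FOR SELECTING TRAINING NODES

### 2.1 SETTING

**Graph and labels.** Fix $d\ge3$, $K\ge2$ and $\lambda\in(0,1)$, and put $b=d-1$. A *template* is a $d$-regular graph $H$ with $n$ vertices and girth greater than $2L+1$. Orient its edges and declare each one *open* with probability $\lambda$. Open edges get the shift $\xi_e=0$, and the others get a uniform shift in $\mathbb Z_K$. All these choices are independent.

The data graph has a node $(v,a)$ with label $a$ for each $v\in V(H)$ and $a\in\mathbb Z_K$. For each oriented edge $uv$, the node $(u,a)$ is joined to $(v,a+\xi_{uv})$. The $L$-ball of a uniformly chosen node over $v$ is a copy of the $L$-ball of $v$, which is a tree. Its labels $Y$ form a *broadcast process*: the root label is uniform, a child copies its parent across an open edge, and otherwise it draws a fresh uniform label.

For $\rho\in[\sqrt b,b]$, call $H$ a *$\rho$-template* if its adjacency matrix has norm at most $\rho+b/\rho$ on the vectors of mean zero. The case $\rho=\sqrt b$ is the Ramanujan bound $2\sqrt b$. The case $\rho=b$ imposes no restriction.

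**Training sets.** A proper subset $S_0\subset V(H)$ is chosen with full knowledge of $H$, independently of the shifts. The training set is $S=S_0\times\mathbb Z_K$. It is class-balanced and has *rate* $p=|S_0|/n$.

**Networks.** The input at a node is its template vertex, together with its label if it is a training node. A *local rule* predicts a node's label from the inputs in its $L$-ball. This includes every $L$-layer message passing network with fixed weights. Appendix C treats trained weights and a global workspace.

Let $O_t(v)$ be the training labels within distance $t$ of the root $v$. The best expected test accuracy of a local rule is

$$\mathrm{Acc}_L(S_0)=\frac1{n-|S_0|}\sum_{v\notin S_0}\alpha_L(v),\qquad \alpha_L(v)=\mathbb E\max_a\Pr\big(Y_v=a\mid O_L(v)\big).$$

It is attained by $L$ rounds of belief propagation.

### 2.2 MAIN RESULTS

Let $Y$ be a uniform label, $O$ a finite-valued observation, and $\pi$ the posterior of $Y$. Write $I(Y;O)$ for the mutual information and $\chi(Y;O)=K\,\mathbb E\sum_a(\pi_a-1/K)^2$ for the $\chi^2$-information.

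**Lemma 1 (Two rates of information loss).** *Consider a broadcast process on a finite tree with root $o$ and all leaves at depth $k\ge1$. Each leaf $i$ is observed as $O_i$ through its own independent channel. Put $O=(O_i)_i$ and $\chi_i=\chi(Y_i;O_i)$. Then*

$$I(Y_o;O)\le\lambda^k\sum_iI(Y_i;O_i),\tag{1}$$

$$\chi(Y_o;O)\le\lambda^{2k}\sum_i\chi_i+C\sum_{i<j}\chi_i\chi_j,\tag{2}$$

*where $C$ depends only on the tree, $K$ and $\lambda$.*

Weak information thus shrinks by $\lambda^2$ per hop, while strong information may shrink only by $\lambda$. A sparse training set can use the slower rate only if its information stays concentrated. The spectrum limits the growth of concentrated information to $\rho$ per hop.

**Theorem 1 (Accuracy bound for every training set).** *Let $\rho\in[\sqrt b,b]$, and let $\theta\ge1$ satisfy $\theta>\lambda\rho$. There is $C=C(d,K,\lambda,\rho,\theta)$ such that, for every $L$, every $\rho$-template and every $S_0$ of rate $p$,*

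$$\mathrm{Acc}_L(S_0)\le\frac1K+C\,\theta^L\sqrt p.$$

*In particular, if $\lambda\rho<1$ then $\mathrm{Acc}_L(S_0)\le1/K+C\sqrt p$.*

**Corollary 1 (Ramanujan templates).** *Let $\rho=\sqrt b$ and $b\lambda^2>1$. There is $c=c(d,K,\lambda)>0$ such that, on every $\rho$-template, every $S_0$ with $(b\lambda^2)^{-L}\le p\le c$ has accuracy at least $1/K+c$. For fixed $\varepsilon>0$, every $S_0$ with $p\le(b\lambda^2+\varepsilon)^{-L}$ has accuracy $1/K+o(1)$ as $L\to\infty$.*

For the converse, let $\zeta$ be the largest solution in $[0,1]$ of $\zeta=\lambda(1-(1-\zeta)^b)$. Put

$$\psi=\Pr\big(\mathrm{Bin}(d,\zeta)\ge2\big).$$

This is the probability that infinite open paths leave the root through at least two branches. It does not depend on $K$, and it is positive when $b\lambda>1$.

**Theorem 2 (Sharpness of the threshold).** *Let $\rho\in(\sqrt b,b]$, $\lambda\rho>1$ and $\varepsilon>0$. There are $K_0,L_0,c>0$, depending only on $d,\lambda,\rho,\varepsilon$, with the following property. For every $L\ge L_0$ there are arbitrarily large $\rho$-templates with a set $S_0$ of rate at most $e^{-cL}$ such that, for all $K\ge K_0$ and all $v$,*

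$$\alpha_L(v)\ge\psi-\varepsilon.$$

The set in Theorem 2 is tightly clustered. In contrast, call $S_0$ *$r$-separated* if its vertices are at pairwise distance greater than $r$. A maximal $r$-separated set is an even selection, since every node lies within $r$ hops of it.

**Theorem 3 (Even selection).** *Let $b\lambda^2<1$. There are $r_0,C,c>0$, depending only on $d,K,\lambda$, such that the following holds on every template, for $r_0\le r\le2L$ and every nonempty $r$-separated $S_0$.*

1. *Its interplay is at least $1-b^{-\lfloor r/2\rfloor}$ times that of any training set of the same size.*
2. *Every $v$ satisfies $\alpha_L(v)\le1/K+Ce^{-c\,\mathrm{dist}(v,S_0)}$, and $\mathrm{Acc}_L(S_0)\le1/K+Ce^{-cr}$.*

**Corollary 2 (Similar interplay, different accuracy).** *Let $\rho\le b$, $1/\rho<\lambda<1/\sqrt b$, $\varepsilon>0$ and $K\ge K_0$. For all large $L$ there is a $\rho$-template with sets $S_0\subset S_0^+$ such that*

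$$\mathrm{Acc}_L(S_0)\le1/K+\varepsilon,\qquad \mathrm{Acc}_L(S_0^+)\ge\psi-\varepsilon.$$

*Their sizes, and each of their counts $P_1,\dots,P_L$, agree up to a factor $1+O(e^{-cL})$.*

**Insights.** In this model, the results qualify the conclusions of Sun et al. in two ways.

- **Even selection depends on expansion.** At vanishing label rates on Ramanujan templates, no placement beats the Kesten–Stigum threshold. Under any weaker spectral bound, and for suitable $\lambda$ and $K$, a clustered set can succeed where an exponentially larger even set fails.
- **Structure imbalance depends on the selection.** In Theorem 3, the advantage over chance decays exponentially with the distance to the training set. In Theorem 2, accuracy is at least $\psi-\varepsilon$ at every distance.

## 3 LIMITATIONS

The threshold $\lambda\rho=1$ is sharp among conditions that do not involve $K$. We do not determine the threshold for each fixed $K$, and our $K_0$ is very large. Some condition on $K$ is needed. For $K=2$ and $b\lambda^2<1$, the subadditivity theorem of Evans et al. (2000) rules out every sparse placement.

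For $\rho>\sqrt b$, we do not match the exponent $c$ of Theorem 2 with the value $2\ln(\lambda\rho)$ allowed by Theorem 1. Informative node features and label-dependent selection are outside the model.

## A RELATED WORKS

**Generalization of transductive GNNs.** Ma et al. (2021) relate test error to the distance between the aggregated features of training and test nodes. Sun et al. (2024) introduce the interplay, and Park et al. (2026) use optimal transport between embeddings. These are upper bounds for a given split. They do not limit what the best split can achieve.

**Broadcasting with few labels.** With many classes, the root can be reconstructed from a fully observed level below the Kesten–Stigum threshold (Mossel, 2001). This gain disappears under sparse independent observations (Janson & Mossel, 2004; Gu & Polyanskiy, 2023). Inequality (1) is standard, and (2) is a form of the local subadditivity used by Gu and Polyanskiy.

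The closest positive result is due to Kanade et al. (2014). They show that random labels suffice down to the percolation threshold, provided $K$ grows as $p\to0$. Lemma 7 adapts their coincidence rule. Theorem 1 removes the independence assumption from the negative results, and Theorem 2 keeps $K$ fixed as $p\to0$.

**Seeded decoding.** The idea that a small seed can start a wave of successful decoding comes from spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012). Those constructions use long chains, which expand poorly. Here the wave crosses an expander, and the question is how much expansion it can tolerate.

**Subgraphs of expanders.** Kahale (1995) and Hsieh et al. (2024) bound the density of small subgraphs of Ramanujan graphs, which suggests the role of $\rho$. Planting subgraphs while controlling the spectrum goes back to Kahale, Alon et al. (2021) and McKenzie & Mohanty (2021). Lemma 6 follows this approach, using the standard IMS localization formula. Density of non-backtracking growth rates was proved by Louvaris et al. (2024), and the subdivision argument in Lemma 5 follows an idea of Timár. These works do not address inference.

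## B PROOFS IN SECTION 2

We begin with three standard tools. For functions on $V(H)$, write $\|f\|_q^q=n^{-1}\sum_v|f(v)|^q$. Let $A_k$ be the matrix indicating pairs at distance $k$. For $k\le L$, its row sums equal a number $N_k\in[b^k,2b^k]$.

**Lemma 2 (Information and accuracy).** *If $\alpha$ is the optimal accuracy of guessing $Y$ from $O$, then*

$$I\le\chi\le 2KI,\qquad \chi\le K,\qquad \chi/K\le\alpha-1/K\le\sqrt\chi.$$

*Proof.* The first chain follows from $\ln x\le x-1$ and Pinsker's inequality. For the rest, put $\Delta^2=\sum_a(\pi_a-1/K)^2\le1$ and note that $1/K+\Delta^2=\sum_a\pi_a^2\le\max_a\pi_a\le1/K+\Delta$. □

**Lemma 3 (Distance matrices).** *On a $\rho$-template, for $0\le k\le L$,*

$$\|A_kf\|_2^2\le N_k^2\|f\|_1^2+4(k+1)^2\rho^{2k}\|f\|_2^2.$$

*Proof.* The girth gives $A_2=A_1^2-dA_0$ and $A_{k+1}=A_1A_k-bA_{k-1}$ for $2\le k<L$. Write an eigenvalue of $A_1$ on the mean-zero space as $z+z'$ with $zz'=b$. Then $|z|,|z'|\le\rho$.

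By the recursion, the corresponding eigenvalue of $A_k$ is $u_k-u_{k-2}$, where $u_k=\sum_{i=0}^kz^iz'^{\,k-i}$ and $u_{-1}=u_{-2}=0$. Its modulus is at most $2(k+1)\rho^k$. Now split $f$ into its constant and mean-zero parts. □

**Lemma 4 (Random covers (Bordenave, 2020; Greenhill et al., 2010)).** *Fix a finite connected $d$-regular graph, a number $\mu_0>2\sqrt b$ and an integer $\gamma$. For every large $\nu$, the graph has a $\nu$-fold cover of girth above $\gamma$ whose new adjacency eigenvalues are at most $\mu_0$ in absolute value.*

New eigenvalues are those not inherited from the base graph. A uniformly random cover satisfies the eigenvalue bound with probability tending to one (Bordenave). Its short cycle counts converge to independent Poisson variables (Greenhill et al.), so it satisfies the girth bound with probability bounded away from zero.

### B.1 PROOF OF LEMMA 1

If the observations below a child give it posterior $\pi$, they give its parent posterior $\lambda\pi+(1-\lambda)/K$. By convexity of relative entropy, mutual information shrinks by at least a factor $\lambda$. Observations in different branches are independent given the parent, so mutual information is subadditive over branches. Induction gives (1).

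For (2), put $x_i(a)=K\Pr(Y_i=a\mid O_i)$. This vector lies in the simplex $\Sigma=\{x\ge0:\sum_ax(a)=K\}$. It has mean $\mathbf 1$, and $\mathbb E\sum_a(x_i(a)-1)^2=K\chi_i$. For deterministic $x=(x_i)_i$, define

$$f_a(x)=\mathbb E\Big[\prod_ix_i(Y_i)\,\Big|\,Y_o=a\Big],\qquad g(x)=\frac{\sum_af_a(x)^2}{\sum_af_a(x)}.$$

By Bayes' rule, $f_a$ is the density of $O$ given $Y_o=a$, relative to the product of the marginals of the $O_i$. Hence

$$1+\chi(Y_o;O)=\int g\;d\bigotimes_i\mathcal L_i,$$

where $\mathcal L_i$ is the law of $x_i$. Since $\lambda<1$, every labeling of the leaves has positive probability. The denominator of $g$ is therefore positive on the compact product of simplices, and each derivative of $g$ is bounded there.

Write $\mathcal L_i=\delta_{\mathbf 1}+(\mathcal L_i-\delta_{\mathbf 1})$ and expand the product over subsets $W$ of the leaves. Since $\mathbb Ex_i=\mathbf 1$, Taylor's formula gives, for smooth $h$,

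$$\int h\,d(\mathcal L_i-\delta_{\mathbf 1})=\mathbb E\int_0^1(1-t)\,\nabla^2h\big(\mathbf 1+t(x_i-\mathbf 1)\big)[x_i-\mathbf 1,x_i-\mathbf 1]\,dt.$$

Applying this in each variable of $W$ bounds the term for $W$ by $C\prod_{i\in W}\chi_i$.

The empty set contributes $1$. If only $x_i$ differs from $\mathbf 1$, then $f_a=1+\lambda^k(x_i(a)-1)$, so $\{i\}$ contributes exactly $\lambda^{2k}\chi_i$. Since $\chi_i\le K$, the larger sets contribute $O(\sum_{i<j}\chi_i\chi_j)$. □

### B.2 PROOF OF THEOREM 1

We may assume $p\le1/2$. Fix $\theta_0\in(\lambda\rho,\theta)$, and choose $k$ with

$$16(k+1)^2(\lambda\rho)^{2k}\le\beta:=\theta_0^{2k}.$$

Since $b\le\rho^2$, we also have $\lambda^{2k}\cdot2b^k\le\beta/2$.

Put $J_t(v)=I(Y_v;O_t(v))$ and $X_t(v)=\chi(Y_v;O_t(v))$. Let $E(v)$ indicate that $\mathrm{dist}(v,S_0)<k$, so that $\|E\|_1\le d^kp$.

Suppose $t+k\le L$ and $E(v)=0$. Then $O_{t+k}(v)$ splits among the subtrees rooted at the vertices $i$ at distance $k$ from $v$. The part below $i$ is contained in $O_t(i)$. Lemma 1 and data processing give the following bounds, which hold trivially where $E(v)=1$:

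$$J_{t+k}\le\lambda^kA_kJ_t+KE,$$

$$X_{t+k}\le\lambda^{2k}A_kX_t+C(A_kX_t)^2+KE.$$

We measure the first quantity in $\ell^2$ and the second in $\ell^1$. Set $z_t=\|J_t\|_2^2$ and $y_t=\|X_t\|_1$. Lemma 2 gives $\|J_t\|_1\le y_t$ and $\|A_kX_t\|_2^2\le4K^2N_k^2z_t$. With Lemma 3, we obtain a constant $C_1$ such that

$$z_{t+k}\le\tfrac\beta2z_t+C_1(y_t^2+p),\qquad y_{t+k}\le\tfrac\beta2y_t+C_1(z_t+p).\tag{3}$$

Put $M=2C_1/\beta$, $w_t=y_t+Mz_t$ and $\delta=\beta/(2MC_1)$. Whenever $y_t\le\delta$, (3) gives

$$w_{t+k}\le\big(\tfrac\beta2+MC_1y_t\big)y_t+\beta Mz_t+C_2p\le\beta w_t+C_2p.\tag{4}$$

Start at $t_0=L\bmod k$. Both $J_{t_0}$ and $X_{t_0}$ are at most $KE$, so $w_{t_0}\le C_2p$ after enlarging $C_2$. Since $\theta\ge1$ and $\theta>\theta_0$,

$$\Gamma:=C_2p\sum_{0\le i\le L/k}\beta^i\le C_3\,p\,\theta^{2L}.$$

If $\Gamma\le\delta$, induction with (4) gives $w_t\le\Gamma$ for $t=t_0,t_0+k,\dots,L$. If $\Gamma>\delta$, then $y_L\le K\le K\Gamma/\delta$. In both cases $y_L\le C_4p\,\theta^{2L}$.

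Finally, Lemma 2 and Jensen's inequality give $\mathrm{Acc}_L-1/K\le\sqrt{2y_L}$. □

### B.3 PROOF OF COROLLARY 1

The second claim is Theorem 1 with $\theta^2=b\lambda^2+\varepsilon/2$. The first uses the second-moment method.

Fix a real function $\omega$ on the classes with mean zero and variance one. Let $T_v=\sum_i\omega(Y_i)$, summed over the training vertices at distance exactly $L$ from $v$. Cauchy–Schwarz gives $\mathbb E\big[\mathbb E[\omega(Y_v)\mid O_L(v)]^2\big]\le X_L(v)$, and therefore

$$\lambda^L(A_L\mathbf 1_{S_0})(v)=\mathbb E[\omega(Y_v)T_v]\le\sqrt{X_L(v)\,\mathbb ET_v^2}.$$

Averaging over $v$ and applying Cauchy–Schwarz again,

$$p^2(b\lambda)^{2L}\le y_L\cdot\frac1n\sum_v\mathbb ET_v^2.$$

Two leaves whose last common ancestor is $j$ levels above them have correlation $\lambda^{2j}$. Grouping pairs by that ancestor and using Lemma 3,

$$\frac1n\sum_v\mathbb ET_v^2\le\sum_{j=0}^L\lambda^{2j}N_{L-j}\|A_j\mathbf 1_{S_0}\|_2^2\le8b^L\sum_{j=0}^L\Big(p^2(b\lambda^2)^j+p(j+1)^2\lambda^{2j}\Big).$$

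For $p\ge(b\lambda^2)^{-L}$, this is $O(p^2(b\lambda)^{2L})$. Thus $y_L\ge c'$ for a constant $c'>0$. Training vertices contribute at most $Kp$ to $y_L$, so Lemma 2 gives $\mathrm{Acc}_L\ge1/K+(c'-Kp)/K$. Take $c=c'/(2K)$. □

### B.4 PROOF OF THEOREM 2

We plant many copies of a fixed graph $F$ in an expander. Each copy can amplify weak information, but branches too slowly to violate the spectral bound. Labeling the preimage of one copy then activates all the others in turn.

The *growth rate* of a graph is the spectral radius of its non-backtracking matrix. Equivalently, it is the exponential growth rate of the number of non-backtracking walks. This matrix is irreducible for a connected graph of minimum degree at least two that is not a cycle.

**Lemma 5 (The amplifier).** *There is a graph $F$, obtained from a connected $d$-regular graph by subdividing a nonempty set of edges once each, whose growth rate $\kappa$ satisfies*

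$$\max\{\sqrt b,1/\lambda\}<\kappa<\rho.$$

*Any graph of maximum degree $d$ formed by attaching finite trees to $F$ has adjacency norm at most $\kappa+b/\kappa$.*

*Proof.* Choose $\gamma$ with $\rho^{\gamma/(\gamma+1)}>\max\{\sqrt b,1/\lambda\}$. Take a connected $d$-regular graph of girth at least $\gamma$, and subdivide its original edges one at a time. The growth rate starts at $b\ge\rho$ and ends at $\sqrt b<\rho$. Stop when it first falls below $\rho$.

A non-backtracking walk of length $j$ uses a given edge at most $\lceil j/\gamma\rceil$ times. One subdivision therefore maps such walks injectively to walks of length at most $j+\lceil j/\gamma\rceil$. The previous growth rate was at least $\rho$, so $\kappa^{1+1/\gamma}\ge\rho$. This gives the required range.

Let $\phi>0$ be a Perron vector on directed edges, so that $\sum_{w\sim v,\,w\ne u}\phi(v,w)=\kappa\phi(u,v)$. Put $f(v)=\sum_{w\sim v}\phi(v,w)$. For adjacent $u,v$,

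$$f(v)=\kappa\phi(u,v)+\phi(v,u).$$

Summing over $u$ gives $\sum_{u\sim v}\phi(u,v)=(\deg v-1)f(v)/\kappa$. Exchanging $u$ and $v$ in the identity and summing again gives

$$\sum_{u\sim v}f(u)=\Big(\kappa+\frac{\deg v-1}\kappa\Big)f(v).$$

Extend $f$ to the attached trees by dividing by $\kappa$ at each step away from $F$. Then $f>0$ and $Af\le(\kappa+b/\kappa)f$ everywhere, which bounds the norm. □

**Lemma 6 (Planting the amplifiers).** *There are constants $R$ and $C_0$ such that, for every large $\nu$, some $d$-regular graph $H_\nu$ has the following properties.*

1. *Its nontrivial eigenvalues are less than $\rho+b/\rho$ in absolute value.*
2. *It contains $2\nu$ disjoint copies of $F$, and every vertex is within distance $R$ of one.*
3. *Its diameter is at most $C_0\ln\nu$.*

*Proof.* Put $\mu_0=\kappa+b/\kappa$, so that $2\sqrt b<\mu_0<\rho+b/\rho\le d$. Choose an integer $D$ with $\mu:=\mu_0+2d/D^2<\rho+b/\rho$. Let $s=\sum_{v\in F}(d-\deg v)>0$.

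Apply Lemma 4 to the complete graph on $d+1$ vertices. This gives a fixed connected graph $H_*$ with girth above $2D+2$ and nontrivial eigenvalues bounded by $\mu_0$. Take it large enough to mark $s$ edges at pairwise distance above $2D$.

Let $H'$ be a $\nu$-fold cover of $H_*$ with the same eigenvalue bound. Its $s\nu$ marked edges are still at pairwise distance above $2D$; for two lifts of the same edge, this follows from the girth. Delete these edges and add $2\nu$ copies of $F$. Join each of the $2s\nu$ freed endpoints to a copy so that all degrees become $d$. This is $H_\nu$, and property 2 holds with $R=\mathrm{diam}(H_*)+1$.

Let $h(v)$ be the distance from $v$ to the nearest copy, and put

$$t_v=\frac\pi2\min\Big\{1,\frac{(h(v)-1)_+}D\Big\}.$$

Given a vector $f$, set $f'=f\cos t$ and $f''=f\sin t$. With $A$ the adjacency matrix of $H_\nu$ and $|f|$ the Euclidean norm,

$$\big|f^\top Af-f'^\top Af'-f''^\top Af''\big|=\Big|2\sum_{uv\in E(H_\nu)}f_uf_v\big(1-\cos(t_u-t_v)\big)\Big|\le\frac{2d}{D^2}|f|^2.\tag{5}$$

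The vector $f'$ is supported on $\{h\le D\}$. By the girth and the spacing of the marked edges, this set induces disjoint copies of $F$ with trees attached. Lemma 5 gives $|f'^\top Af'|\le\mu_0|f'|^2$.

The vector $f''$ vanishes on the copies and on the freed endpoints, so its quadratic form is the same in $H_\nu$ and $H'$. That form is always at least $-\mu_0|f''|^2$, and it is at most $\mu_0|f''|^2$ when $\sum_vf''_v=0$.

Since $|f'|^2+|f''|^2=|f|^2$, (5) gives $f^\top Af\ge-\mu|f|^2$ for all $f$, and $f^\top Af\le\mu|f|^2$ on a hyperplane. The min–max principle gives property 1. Property 3 follows from the bound $\mathrm{diam}\le\lceil\ln|V|/\ln(d/\mu)\rceil$ (Chung, 1989), since $|V|=O(\nu)$. □

We now work on the universal covering tree of $H_\nu$, with broadcast labels. For a directed edge $e$ with head $u$, let $T_e$ be the component of $u$ after deleting $e$.

A *report for $e$ of range $t$* is a function of the training labels in $T_e$ within distance $t$ of $u$. It returns a class or a blank, and it commutes with permutations of the classes. Its *strength* is the probability that it returns $Y_u$. By symmetry, this probability is unchanged by conditioning on $Y_u$ and on everything outside $T_e$.

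Reports can be *relayed*. If $e'$ lies $j$ non-backtracking steps after $e$, a report for $e'$ of strength $\sigma$ is a report for $e$ of strength at least $\lambda^j\sigma$. Its range grows by $j$.

**Lemma 7 (Coincidence rule, adapted from Kanade et al. (2014)).** *In some branches at a vertex $u$, select outward edges with heads at depth $\ell$, each having a report of strength at least $\sigma'$. Let $Z_i$ count the selected heads in branch $i$ that are joined to $u$ by an open path. Output the class reported in at least two branches if there is exactly one such class, and a blank otherwise. For every integer $M\ge1$, the output equals $Y_u$ with probability at least*

$$\Pr(Z_i\ge M\text{ for at least two }i)-2(1-\sigma')^M-\frac{d^{2\ell+2}}{K-1}.\tag{6}$$

*Proof.* Condition on the labels and edge states down to depth $\ell$. The reports are then independent. A branch with $Z_i\ge M$ fails to report $Y_u$ with probability at most $(1-\sigma')^M$.

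Next condition only on $Y_u$. The branches are independent, and each reports at most $d^\ell$ classes. By symmetry, a given wrong class appears in a given branch with probability at most $d^\ell/(K-1)$. A union bound over wrong classes and pairs of branches gives the last term. □

*Proof of Theorem 2.* Use as training vertices all vertices lying over one copy of $F$. The reports available for an edge depend only on its image in $H_\nu$.

**Step 1: branching inside a copy.** Fix a directed edge of $F$. Let $Z_\ell$ count the non-backtracking walks of length $\ell$ in $F$ that start with this edge and whose lifts to the tree are open. Let $W_\ell$ be $(\lambda\kappa)^{-\ell}$ times the sum of $\phi$ over their last edges.

Then $W_\ell$ is a martingale with positive mean. Its increments have variance $O((\lambda\kappa)^{-2\ell}\,\mathbb EZ_\ell)=O((\lambda\kappa)^{-\ell})$. Since $\lambda\kappa>1$, it converges in $L^2$ to a limit with positive mean. Hence $Z_\ell\to\infty$ with probability at least some $q>0$, uniformly over the starting edge.

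Set

$$\sigma=\lambda q^2/4,\qquad j_0=2|E(F)|+2R+2,\qquad \sigma'=\lambda^{j_0}\sigma.$$

Call a copy *active at range $t$* if each of its directed edges has a report of range $t$ and strength at least $\sigma$. The labeled copy is active at range $0$.

**Step 2: amplification.** Suppose every directed edge of a copy has a report of range $t$ and strength at least $\sigma'$. Take a directed edge of the copy whose head has degree $d$ in $F$. Apply Lemma 7 to two of its forward branches, selecting all walks that stay in the copy.

Choose $M$ so that $2(1-\sigma')^M\le q^2/4$. Then choose $\ell$ so that the first term of (6) is at least $3q^2/4$. Finally, choose $K_0$ so that the last term is at most $q^2/4$. The resulting report has strength at least $q^2/4$.

Every other directed edge of $F$ is followed by one whose head has degree $d$. After one relay, the copy is active at range $t+\ell+1$. None of these choices depends on $t$ or $\nu$.

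**Step 3: propagation.** Let $Q$ be active at range $t$, and let $Q'$ be another copy within distance $2R+1$. Fix a shortest path from $Q'$ to $Q$. By irreducibility, from any directed edge of $Q'$ we can walk inside $Q'$ to the start of this path in at most $2|E(F)|$ steps. We then follow the path and take one edge of $Q$.

This walk is non-backtracking and has at most $j_0$ steps. Relaying gives every directed edge of $Q'$ a report of strength at least $\sigma'$. By Step 2, $Q'$ is active at range $t+j_0+\ell+1$.

Along any path in $H_\nu$, the copies nearest to consecutive vertices are within distance $2R+1$. All copies are therefore active at range $(j_0+\ell+1)C_0\ln\nu$.

**Step 4: prediction.** From any directed edge $e$ of the tree, walk $R$ steps forward. The $R$-ball of the endpoint lies in $T_e$ and contains a vertex over a copy. That vertex has a forward edge over the same copy. Relaying over at most $2R+1$ steps gives $e$ a report of strength at least $\sigma'$.

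At any vertex $v$, apply Lemma 7 to all $d$ branches, with all edges at depth $\ell'$. In each branch independently, the number of open paths tends to infinity with probability $\zeta$. Choose a new $M$, then $\ell'$, and then enlarge $K_0$, so that (6) is at least $\psi-\varepsilon$. The prediction uses labels within distance $C_5\ln\nu$, for a constant $C_5$.

**Step 5: the template.** Put $c=1/(2C_5)$ and $\nu=\lceil e^{cL}\rceil$, so that $C_5\ln\nu\le L$ for large $L$. By Lemmas 4 and 6, $H_\nu$ has arbitrarily large covers that are $\rho$-templates. Let $S_0$ be the preimage of the labeled copy. Its rate is at most $1/(2\nu)\le e^{-cL}$. The $L$-balls of the template are balls of the covering tree, so $\alpha_L(v)\ge\psi-\varepsilon$ for every $v$. □

### B.5 PROOFS OF THEOREM 3 AND COROLLARY 2

*Proof of Theorem 3.* Every training set has $P_j\le|S|N_j$. Consider the sphere of radius $j\le L$ about a training node of an $r$-separated set. For $j\le r$, it contains no training node. For $j>r$, group its nodes by their ancestor $\lfloor r/2\rfloor$ levels up. Each group has $b^{\lfloor r/2\rfloor}$ nodes, and at most one is a training node. Thus

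$$P_j\ge\big(1-b^{-\lfloor r/2\rfloor}\big)|S|N_j,\tag{7}$$

which proves part 1.

For part 2, root the $L$-ball at $v$ and put $\tau=(1+b\lambda^2)/2<1$. For a vertex $u$ of the ball, let $\chi_u$ be the $\chi^2$-information about $Y_u$ in the training labels of its subtree. Let $h_u$ be the distance to the nearest of these, with $h_u=\infty$ if there are none.

We show from the leaves upward that $\chi_u\le K\tau^{h_u}$ for $u\ne v$. This is clear when $h_u$ is $0$ or $\infty$. Otherwise each child $i$ has $h_i\ge h_u-1$. Distinct children have $h_i+h_j+2>r$, so $\max(h_i,h_j)\ge(r-1)/2$. By (2) with $k=1$,

$$\chi_u\le K\tau^{h_u-1}\Big(b\lambda^2+Cd^2K\tau^{(r-1)/2}\Big)\le K\tau^{h_u}$$

once $r\ge r_0$. One more application of (2) gives $\chi_v=O(\tau^{h_v})$. Lemma 2 now bounds $\alpha_L(v)$.

The balls of radius $\lfloor r/2\rfloor$ about $S_0$ are disjoint trees, so $p\le b^{-\lfloor r/2\rfloor}$. Hence only an $O(b^{-r/4})$ fraction of the vertices lies within distance $r/4$ of $S_0$. Averaging gives the bound on $\mathrm{Acc}_L$. □

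*Proof of Corollary 2.* Fix $r\ge\max(r_0,2)$ large enough that Theorem 3 gives accuracy at most $1/K+\varepsilon$. On the template of Theorem 2, let $S_0$ be a maximal $r$-separated set. Its rate is at least $d^{-r-1}$, which does not depend on $L$.

Let $S_0^+$ be the union of $S_0$ and the set from Theorem 2. Additional labels cannot decrease any $\alpha_L(v)$, so $\mathrm{Acc}_L(S_0^+)\ge\psi-\varepsilon$.

We have added $O(e^{-cL})|S|$ nodes. Each changes $P_j$ by at most $N_j$, while $P_j\ge|S|N_j/2$ by (7). □

## C TRAINED WEIGHTS AND THE GLOBAL WORKSPACE

Training and a global workspace both let a prediction depend on distant nodes. Once the weights and all broadcast memory contents are fixed, however, the network is a local rule. If these quantities occupy $B$ bits in total, the network selects one of at most $2^B$ local rules.

**Proposition 1 (Bounded global communication).** *Let $p\le1/2$, and fix a family of at most $2^B$ local rules. A rule selected from this family with full knowledge of the labeled graph has expected test accuracy at most*

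$$\mathrm{Acc}_L(S_0)+2\sqrt{d^{2L+1}B/n}.$$

*Proof.* The test accuracy of a fixed rule has mean at most $\mathrm{Acc}_L(S_0)$. It is a function of $dn/2$ independent shifts. One shift affects predictions over at most $2d^L$ template vertices, so it changes the accuracy by at most $4d^L/n$.

By the bounded differences inequality (McDiarmid, 1989), the centered accuracy is sub-Gaussian with variance proxy $2d^{2L+1}/n$. The expected maximum of $2^B$ such variables is at most $\sqrt{4\ln2\cdot d^{2L+1}B/n}$. □

Theorems 1 and 3 therefore hold up to $o(1)$ for trained networks with a workspace whenever $B=o(n/d^{2L+1})$. This does not cover per-node encodings computed from the whole data graph, such as node2vec.
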